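\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode}

\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\DL}{\mathcal{DL}_{\D}^{4,\!\times}}
\newcommand{\DLE}{\mathcal{DL}_{\D}^{\exists}}
\newcommand{\flqsr}{\mathsf{4LQS^R}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\keg}{KE$^{\gamma}$-tableau}
\newcommand{\NTIME}{\mathrm{NTIME}}

\title{Single-exponential reasoning and worst-case optimal KE-tableaux
for the description logic $\DL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The KE$^\gamma$-tableau procedure of Cantone, Nicolosi-Asmundo, and Santamaria
for consistency and higher-order conjunctive query answering in the description
logic $\DL$ has a double-exponential time bound. We solve both problems, for
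inputs of size $n$, with tableaux of size $2^{O(n^3)}$ and in polynomial space.
Their decision versions are NP-complete. Role chains and cardinality restrictions
are unrestricted. Data types are either uninterpreted or given by a fixed
polynomial-time data type map with finitely many facets. The cubic exponent is
optimal for the calculus: some knowledge bases require tableaux, and even ground
resolution refutations, of size $2^{\Omega(n^3)}$.

Without role chains and transitivity, a second procedure lowers the exponent to
$O(n^2)$. If the terminology and the query are also fixed, the exponent is linear
in the number $k$ of individuals and constants, even when full existential and
universal quantification on abstract roles is added. Under the Exponential Time
Hypothesis this is optimal, and with transitivity no exponent
$O(k^{2-\varepsilon})$ is possible.
\end{abstract}

\section{Introduction}

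Decidable fragments of set theory offer a common language for description logics
(DLs) and rules. The DL $\DL$ was defined in \cite{cqa} so as to be expressible in
one of them, the stratified fragment $\flqsr$ \cite{flqs}. It has Boolean
operations on concepts and roles, nominals, data types, arbitrary role chains, and
maximum cardinality restrictions on arbitrary roles. Its axioms cannot call for new
individuals, and distinct individual names may denote the same object.

In \cite{rr15}, consistency of knowledge bases (KBs) was proved NP-complete for a
constrained form of a sublogic of $\DL$. KE-tableau procedures for the whole logic
were given in \cite{cqa} for conjunctive queries and in \cite{abox} for
\emph{Higher-Order Conjunctive Query Answering} (HOCQA). In \cite{src}, Cantone,
Nicolosi-Asmundo, and Santamaria replaced the underlying calculus by the \keg\
system; see also \cite{fi}. Their bound on the number of branches is
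$O(2^{\ell mk^r})$, for $m$ clauses with at most $\ell$ literals and $r$ quantifiers
each, and $k$ individuals. This is double-exponential in general. It is
single-exponential, with $r=3$, if role chains and qualified cardinality
restrictions are excluded. We know of no better published bound for the whole
logic. Support for full existential and universal quantification is left in
\cite{src} as future work.

In this paper we improve these bounds and show how far they can be improved.
Let $n$ be the size of the input, $t$ the size of its terminology and query, and $k$
the number of individuals and data constants. Call a KB \emph{composition-free} if
it has no role chains and no transitivity axioms. We assume that data types are
either uninterpreted or given by a fixed polynomial-time map with finitely many
facets (Section~\ref{sec:dl}). Omitting polynomial factors, our results are the
following.
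\begin{enumerate}
\item For the whole of $\DL$, a \keg\ procedure decides consistency in time
$2^{O(tk^2)}$ and solves HOCQA in time $2^{O(n^3)}$, using polynomial space. The
decision problems are NP-complete (Theorem~\ref{thm:upper}).
\item For composition-free KBs, a different procedure, which may use exponential
space, achieves $2^{O(tk)}$ and $2^{O(n^2)}$ (Theorem~\ref{thm:cf}).
\item For a fixed composition-free terminology and a fixed query, time $2^{O(k)}$
suffices even if existential, universal, and cardinality restrictions on abstract
roles may occur anywhere. This is optimal under the Exponential Time Hypothesis,
ETH (Theorem~\ref{thm:full}).
\item Unconditionally, closed tableaux and ground resolution refutations of our
set-theoretic translation need size $2^{\Omega(tk^2)}$, and $2^{\Omega(n^3)}$, in
the worst case (Theorem~\ref{thm:size}).
\item Consistency is hard for $\NTIME(n^3)$ under quasilinear reductions, and
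for $\NTIME(n^2)$ in the composition-free case. Under ETH, some fixed terminology
with transitivity admits no $2^{O(k^{2-\varepsilon})}$ algorithm
(Theorem~\ref{thm:hard}).
\end{enumerate}

The first result is the simplest. Its NP bound is close to the one for
$\mathcal{SROIQ}$ over a prescribed finite domain \cite{fixed}, although our data
domain may be infinite. The closest predecessor of the third is Pratt-Hartmann's NP
bound on the data complexity of the two-variable logic with counting, $\mathcal C^2$
\cite{ph}. His procedure guesses a whole structure on the constants, which takes
$\Theta(k^2)$ bits. Just guessing which constants are equal takes $\Theta(k\log k)$
bits. Our main algorithmic step, Lemma~\ref{lem:few}, shows that for a fixed
terminology only $2^{O(k)}$ ways of identifying individuals need to be tried. It
also gives time $2^{O(k)}$ for every fixed $\mathcal C^2$-sentence.

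\section{Preliminaries}

\subsection{The set-theoretic fragment}

We use the atoms $x=y$, $x\in X$, and $\langle x,y\rangle\in R$ of $\flqsr$, where
$x,y$ have sort~0, $X$ has sort~1, and $R$ has sort~3. An interpretation
$\M=(D,M)$ assigns to these variables elements of the nonempty domain $D$, subsets of
$D$, and binary relations on $D$, respectively. Variables of sorts 1 and 3 are
\emph{set variables}. Free variables of sort 0 are \emph{names}.

A \emph{normal formula} is a conjunction of statements of the following kinds:
\begin{itemize}
\item \emph{facts}, that is, literals on names;
\item \emph{2-clauses} $(\forall z_1)(\forall z_2)(\beta_1\vee\dots\vee\beta_p)$,
whose literals contain no names;
\item \emph{composition clauses}\\
$(\forall z_1)(\forall z_2)(\forall z_3)(\langle z_1,z_2\rangle\notin R\vee
\langle z_2,z_3\rangle\notin R'\vee\langle z_1,z_3\rangle\in R'')$;
\item \emph{bounds} ``every element has at most $N$ $R$-successors'', in which case
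$R$ is called \emph{bounded};
\item \emph{demands} ``every element of $X$ has at least $N$ $R$-successors'',
where $R$ must be bounded.
\end{itemize}
Bounds abbreviate universal formulae. Demands do not, and they are needed only in
Section~\ref{sec:full}. The \emph{weight} of a normal formula is the number of its set
variables plus the size of its conjuncts other than facts. Numbers are written in
binary throughout.

\subsection{The logic $\DL$}\label{sec:dl}

Data type terms, concepts, abstract roles, and concrete roles are generated by
\begin{align*}
\theta&\to dr\mid\{e\}\mid\neg\theta\mid\theta\sqcap\theta\mid\theta\sqcup\theta,\\
C&\to A\mid\top\mid\bot\mid\neg C\mid C\sqcap C\mid C\sqcup C\mid\{a\}\mid
 \exists R.\mathit{Self}\mid\exists R.\{a\}\mid\exists P.\{e\},\\
R&\to S\mid U\mid R^-\mid\neg R\mid R\sqcap R\mid R\sqcup R\mid R_{C|C}\mid
 \mathit{id}(C)\mid C\times C,\\
P&\to T\mid\neg P\mid P\sqcap P\mid P\sqcup P\mid P_{C|\theta}.
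\end{align*}
Here $A,S,T$ are concept and role names, $a$ is an individual, $e$ is a data
constant, and $U$ is the universal role. A data range $dr$ is a Boolean combination of
data types, facets, and finite sets of constants. The role $R_{C|C'}$ is
$R\sqcap(C\times C')$, and $P_{C|\theta}$ is analogous. One-sided restrictions are
special cases.

The RBox and TBox of a KB contain inclusions and equivalences between terms of the
same kind, chains $R_1\dots R_p\sqsubseteq R$, the role properties $\mathsf{Sym}$,
$\mathsf{Asym}$, $\mathsf{Ref}$, $\mathsf{Irref}$, $\mathsf{Dis}$, $\mathsf{Tra}$,
$\mathsf{Fun}$, and the axioms
\[
C\sqsubseteq\forall R.C',\qquad \exists R.C'\sqsubseteq C,\qquad
C\sqsubseteq{\leq_N}R.C',\qquad {\geq_N}R.C'\sqsubseteq C.
\]
These four axioms, $\mathsf{Dis}$, and $\mathsf{Fun}$ are also available for concrete
roles. The ABox contains assertions $a:C$, $(a,b):R$, $(a,e):P$, $e:\theta$, $a=b$,
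and $a\ne b$. The semantics is the usual one \cite{src}, with an abstract domain
$\Delta^\I$ and a disjoint data domain $\Delta_\D$ that includes every data type.

We write $\DLE$ for composition-free $\DL$ extended with the concept constructor
${\geq_N}R.C$, for abstract roles $R$. Thus $\DLE$ allows $\exists R.C$,
$\forall R.C$, and ${\leq_N}R.C$ in any position.

\subsubsection{Data types.}
An axiom $\theta\sqsubseteq\theta'$ is a statement about the data type map $\D$, so
complexity bounds need a convention on $\D$. All our results hold under either of
the following.
\begin{description}
\item[Uninterpreted data types.] Data types, facets, and constants are interpreted
freely, except that data types are nonempty, pairwise disjoint, and contain their
facets and constants.
\item[A fixed map.] The map $\D$ is fixed and has finitely many facets and finitely
many data types, at least one. Equality of the values of constants, and their
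membership in data types and facets, are decidable in polynomial time. Data types
may be infinite.
\end{description}

\subsubsection{Reasoning with $\DL$.}
A \emph{higher-order conjunctive query} $Q$ is a conjunction of possibly negated
atoms $C(a)$, $R(a,b)$, $P(a,e)$, $\theta(e)$, and $a=b$, in which arguments and
predicates may be variables. A \emph{candidate} is a substitution $\sigma$ replacing
each variable, according to its sort, by an individual, constant, concept name, role
name, or data type term of the input. As in \cite{src}, it is a \emph{solution} if
some model of $\KB$ satisfies $Q\sigma$. The HOCQA problem asks for all solutions.

The \emph{terminology} of $\KB$ consists of its RBox, its TBox, and the set of terms
used in its ABox. We let $t$ be the size of the terminology and of $Q$, $k\geq1$ the
number of individuals and constants, $v$ the number of variables of $Q$, and $n$ the
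size of the whole input. An identifier counts as one symbol. The notation $O^*$
hides factors polynomial in the length of the input.

The next lemma is a variant of the translation in \cite{cqa}. A fixed map needs
some care, because negated concrete roles reach all the unnamed data values.

\begin{lemma}\label{lem:nf}
From a $\DL$- or $\DLE$-KB one can compute in polynomial time an equisatisfiable
normal formula $\Phi_\KB$ with $O(k)$ names and weight $O(t)$. Its set variables and
its conjuncts other than facts depend only on the terminology. It has no demands if
$\KB$ is in $\DL$, and no composition clauses if $\KB$ is composition-free.
\end{lemma}

\begin{proof}
Take a name $x_a$ for each individual $a$, adding an individual if there is none.
Facts place these names in a set variable $X_\I$, whose complement represents the
data domain. Take a set variable $X_E$ for each subterm $E$. By 2-clauses we confine
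$X_E$ to the proper domain and define it from its immediate subterms, with complements
relative to that domain. No names are needed in these clauses. Indeed, $X_{\{a\}}$ is
defined by the fact $x_a\in X_{\{a\}}$ and a 2-clause saying that it has at most one
element, and $E=\exists R.\{a\}$ is defined by
\[
(\forall z_1)(\forall z_2)\bigl(z_2\in X_{\{a\}}\to
(z_1\in X_E\leftrightarrow\langle z_1,z_2\rangle\in X_R)\bigr).
\]
Data constants are treated likewise. Assertions become facts.

Transitivity is a composition clause. A longer chain is split into
$R_1R_2\sqsubseteq S_2$, $S_2R_3\sqsubseteq S_3$, \dots, $S_{p-1}R_p\sqsubseteq R$,
with fresh $S_i$. We read ${\geq_0}R.C$ as $\top$. The axioms $\mathsf{Fun}(R)$,
$C\sqsubseteq{\leq_N}R.C'$, and ${\geq_{N+1}}R.C'\sqsubseteq C$ become the bounds $1$
on $R$, $N$ on $R_{C|C'}$, and $N$ on $R_{\neg C|C'}$, and similarly for concrete
roles. All remaining axioms become 2-clauses. A $\DLE$-term $E={\geq_{N+1}}R.C$ is
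defined by the bound $N$ on $R_{\neg E|C}$, a fresh $R'\sqsubseteq R_{\top|C}$ with
bound $N+1$, and the demand that elements of $X_E$ have $N+1$ $R'$-successors.

The conditions on uninterpreted data types are facts and 2-clauses, with one
witness name per data type. This completes the construction in that case.

For a fixed map, call \emph{regions} the nonempty cells into which data types and
facets divide the union of the data types. There are finitely many. Use one
\emph{data name} for each value that is denoted by a constant of the input or lies in
a finite region. Use one more data name $*_Z$ for each infinite region $Z$. Facts say
that the data names are distinct and outside $X_\I$, give their membership in all data
types and facets, and put each $*_Z$ in a set variable $X_\infty$. Finally, 2-clauses
say that bounded concrete roles have no successors in $X_\infty$.

Let $\I$ be a model of $\KB$. For $u\in\Delta^\I$ and an infinite region $Z$, choose an
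unnamed value in $Z$ that is not a successor of $u$ under any bounded concrete role.
Only finitely many values are excluded. On $\Delta^\I$ together with the data names,
let $(u,*_Z)$ satisfy the same concrete roles as $u$ and the chosen value. All unnamed
values of $Z$ satisfy the same data type terms, so this yields a model of $\Phi_\KB$.

Conversely, let $\M\models\Phi_\KB$. Put $\Delta^\I=MX_\I$, and let $\Delta_\D$ be the
union of the data types. For a value $w$ in a region $Z$, let $g(w)$ be the element
denoted by its name if it has one, and by $*_Z$ otherwise. Copy concept names and
abstract role names from $\M$, and put $(u,w)\in T^\I$ iff $(u,g(w))\in MX_T$. By
induction, the same correspondence holds for all terms, so assertions and axioms
without counting are satisfied. Successors under bounded concrete roles are named
values, and $g$ is injective on these. Hence the cardinality axioms hold too.\qed
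\end{proof}

\section{A KE-tableau based algorithm for the whole of $\DL$}\label{sec:tab}

Let $\Phi$ be a normal formula without demands, with $k$ names and weight $t$. Its
\emph{clause set} $\Cl(\Phi)$ contains its facts, 2-clauses, and composition clauses,
together with the following.
\begin{itemize}
\item The equality axioms: reflexivity, symmetry, transitivity, and replacement in
one argument of a set variable. Each has at most three quantifiers.
\item For each bound $N<k$ on $R$, the clause
\[
(\forall z)(\forall z_0)\dots(\forall z_N)\Bigl(\bigvee_i\langle z,z_i\rangle\notin R
\vee\bigvee_{i<j}z_i=z_j\Bigr).
\]
\end{itemize}
Bounds with $N\geq k$ are dropped, so $\Cl(\Phi)$ has polynomial size. An
\emph{instance} of a clause is obtained by substituting names for its quantified
variables.

A \keg\ \cite{src} starts with one branch containing $\Cl(\Phi)$ and grows by two
rules. The \emph{E$^\gamma$-rule} appends a literal of an instance when the
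complements of all its other literals are on the branch. The \emph{PB-rule} splits a
branch on a literal $\beta$ and its complement $\overline\beta$. A branch is
\emph{closed} if it contains complementary literals or some $\neg(x=x)$, and
\emph{open} otherwise.

For a branch $\vartheta$, let $\nu_\vartheta$ be the valuation that makes an atom true
exactly when it is a positive literal of $\vartheta$. Instead of fulfilling all
instances, the procedure below expands only an instance that $\nu_\vartheta$
falsifies. This is the idea of model-based instantiation \cite{mbqi}.

\medskip
{\small
\begin{algorithmic}[1]
\Procedure{Expand}{$\vartheta$}
\State \textbf{if} $\vartheta$ is closed \textbf{then return} false;
\State \textbf{if} $\nu_\vartheta$ falsifies no instance \textbf{then return} true;
\State select an instance falsified by $\nu_\vartheta$;
\State let $B$ be the set of its literals whose complement is not on $\vartheta$;
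\State \textbf{if} $B=\emptyset$ \textbf{then} close $\vartheta$ by the
 E$^\gamma$-rule and \textbf{return} false;
\State select $\beta\in B$;
\State \textbf{if} $B=\{\beta\}$ \textbf{then return}
 \textsc{Expand}$(\vartheta;\beta)$; \Comment{E$^\gamma$-rule}
\State \textbf{return} \textsc{Expand}$(\vartheta;\beta)$ \textbf{or}
 \textsc{Expand}$(\vartheta;\overline\beta)$; \Comment{PB-rule}
\EndProcedure
\end{algorithmic}}

\subsection{Correctness and termination}

\begin{lemma}\label{lem:select}
Given an open branch $\vartheta$, one can find in polynomial time an instance
falsified by $\nu_\vartheta$, or establish that there is none. In the latter case
$\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Since $\vartheta$ is open, $\nu_\vartheta$ satisfies all its literals, including the
facts. Test the at most $k^3$ instances of each 2-clause, composition clause, and
equality axiom. If all are true, then $\nu_\vartheta$ interprets equality as a
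congruence on the names. Let $\M$ be the quotient interpretation. It gives every atom
the same value as $\nu_\vartheta$.

Now count the successors of each element under each bounded relation. If a bound $N$
is exceeded, then $N<k$, and names for the element and for $N+1$ of its successors give
a falsified instance. Otherwise $\M\models\Phi$, and all instances are true.\qed
\end{proof}

\begin{lemma}\label{lem:expand}
The call \textsc{Expand}$(\Cl(\Phi))$ appends $O(tk^2)$ literals to each branch. It
returns true if and only if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
The literal $\beta$ of line 7 is false under $\nu_\vartheta$, so it is not on
$\vartheta$. Neither is $\overline\beta$. Thus each recursive call decides a new atom,
and there are $O(tk^2)$ atoms.

If the answer is true, Lemma~\ref{lem:select} applies. Conversely, a model of $\Phi$
satisfies the initial branch, and after each rule application it satisfies one of the
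resulting branches. So not all branches close.\qed
\end{proof}

\subsection{Complexity issues}

\begin{theorem}\label{thm:upper}
Consistency of $\DL$-KBs is decidable in time $O^*(2^{O(tk^2)})$, and HOCQA is solvable
in time $O^*((t+k)^v2^{O(tk^2)})$. Both bounds are $O^*(2^{O(n^3)})$, and the working
space is polynomial. Deciding consistency, whether a candidate is a solution, and
whether a solution exists are NP-complete problems.
\end{theorem}

\begin{proof}
Explore the tableau for $\Phi_\KB$ depth first, and apply Lemmas
\ref{lem:nf}--\ref{lem:expand}. For HOCQA, run through the at most $(t+k)^v$
candidates. The literals of $Q\sigma$ can be written as assertions, so each candidate
needs one consistency test. Guessing a candidate and a branch gives membership in NP.
The assertions $a:C$, with $C$ a Boolean combination of concept names, already express
propositional satisfiability.\qed
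\end{proof}

\begin{remark}
One may add arbitrary universal clauses with at most $r$ quantifiers, such as the
translations of rules. Testing their instances exhaustively costs a factor $k^r$ in
time, and the space remains polynomial.
\end{remark}

\begin{remark}
We add $Q\sigma$ to the input because matching the query against the literals of open
branches, as in \cite{src}, can miss solutions. For
$x\in Z\wedge(\forall z)(z\in X\vee z\in Y)$, one branch receives $x\in X$, and the
other receives $x\notin X$ and $x\in Y$. Neither contains both $x\in X$ and $x\in Y$,
although some model satisfies both.
\end{remark}

\section{A faster algorithm for composition-free knowledge bases}\label{sec:cf}

Let $\Phi$ consist of facts, 2-clauses, and bounds $N_1,\dots,N_q$ on
$R_1,\dots,R_q$. Let it have $k$ names and weight $t$, and put $d=\sum_iN_i$. Then
\[
d+1\leq\prod_i(N_i+1)\leq2^t.
\]

We use some standard notions from two-variable logic (cf.\ \cite{ph}). The \emph{type}
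of an element $u$ lists the truth values of all atoms $u\in X$ and
$\langle u,u\rangle\in R$. For $u\ne u'$, the \emph{link} from $u$ to $u'$ lists their
types and the truth values of all atoms $\langle u,u'\rangle\in R$ and
$\langle u',u\rangle\in R$. The link is \emph{active} if $\langle u,u'\rangle$ is in some
bounded relation, and $u'$ is then a \emph{target} of $u$. It is \emph{silent} if neither
it nor its reverse is active. In a model, each element has at most $d$ targets.

Fix an assignment $\tau$ of types to the names. Let $\Pi$ be a partition of the names
such that $\tau$ is constant on each block. We call $\Pi$ \emph{realizable} if $\Phi$ has
a model whose elements are the blocks, in which each name denotes its block and has the
type given by $\tau$. A link is \emph{admissible} for distinct blocks $A,B$ if it has
their types, satisfies the 2-clauses, and agrees with all positive and negative
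membership facts about pairs in $A\times B$ and $B\times A$. The blocks are
\emph{adjacent} if no silent link is admissible for them.

The next procedure decodes a word into a partition. A \emph{label} is either the symbol
$=$ or a pair $(p,p')\in\{0,\dots,d\}^2$. The label $(0,0)$ is \emph{blank}. A pair of
names $(x,y)$ labelled $(p,p')$ yields an \emph{arrow} $x\to_py$ if $p\geq1$, and an
arrow $y\to_{p'}x$ if $p'\geq1$. The intended meaning of $x\to_py$ is that $y$ is the
$p$-th target of $x$. For a set $S$ of labelled pairs, let $\Pi(S)$ be the finest
partition whose equivalence relation $\sim$ satisfies:
\begin{itemize}
\item[(i)] $x\sim y$ if $x=y$ is a fact or $(x,y)$ has the label $=$;
\item[(ii)] $y\sim y'$ if $x\to_py$, $x'\to_py'$, and $x\sim x'$.
\end{itemize}
This is a congruence closure \cite{no}, computable in polynomial time.

\medskip
{\small
\begin{algorithmic}[1]
\Procedure{Identify}{$\tau,w$} \Comment{$w$ is a word of $(d+1)k$ labels}
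\State $S:=\emptyset$;
\Loop
\State \textbf{if} $\tau$ is not constant on some block of $\Pi(S)$ \textbf{then} fail;
\If{every two adjacent blocks of $\Pi(S)$ are joined by a pair of $S$}
\State \textbf{return} $\Pi(S)$;
\EndIf
\State \textbf{if} $w$ is exhausted \textbf{then} fail;
\State take the least pair $(x,y)$ lying in adjacent blocks that are not joined;
\State add $(x,y)$ to $S$, labelled with the next letter of $w$;
\EndLoop
\EndProcedure
\end{algorithmic}}
\medskip

Here pairs of names are ordered lexicographically. The algorithm runs
\textsc{Identify} for every $\tau$ and every word with at most $2k$ non-blank letters.
It accepts if some returned partition is realizable.

\subsection{Correctness}

Acceptance clearly implies that $\Phi$ is satisfiable. For the converse, the procedure
need not recover all the equalities of a given model. It suffices to recover those that
keep the bounds satisfied.

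\begin{lemma}\label{lem:few}
Suppose that $\Phi$ has a model $\M$ in which the names have the types given by $\tau$.
Then \textsc{Identify}$(\tau,w)$ returns a realizable partition for some $w$ with at
most $2k$ non-blank letters.
\end{lemma}

\begin{proof}
Number the targets of each element of $\M$, starting from 1. We first ignore the limit on
non-blank letters and choose the labels during the run. The pair $(x,y)$ gets the label
$=$ if $Mx=My$. Otherwise it gets $(p,p')$, where $p$ is the number of $My$ as a target of
$Mx$, or $0$ if it is not one, and $p'$ is defined symmetrically.

The relation $Mx=My$ satisfies (i) and (ii). Hence all names in a block $A$ of $\Pi(S)$
denote one element $MA$, and line 4 never fails. If $MA\neq MB$, the link from $MA$ to
$MB$ is admissible for $A,B$. If moreover $A,B$ are adjacent, this link is not silent. So
no chosen label is blank.

\smallskip\noindent\emph{The run is short.}
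We claim that each iteration either merges two blocks or creates, for some name $x$ and
some $p$, the first arrow $\to_p$ leaving $x$. A label $=$ merges two blocks. Any other
label creates an arrow, say $x\to_py$. Suppose that there was already an arrow
$x\to_py'$. Then $y'$ was not in the block of $y$, because the blocks of $x$ and $y$ were
not joined. So (ii) causes a merge, which proves the claim. Thus at most $(k-1)+dk$
letters are used, and the run returns a partition $\Pi$. Pad the word with blanks.

\smallskip\noindent\emph{The partition is realizable.}
Give each block its type, and give non-adjacent blocks a silent admissible link. Two
adjacent blocks $A,B$ are joined by a pair of $S$. Its label is not $=$, since $A\ne B$.
Hence $MA\ne MB$, and we give $A,B$ the link of $MA,MB$. All types come from $\M$ and all
links are admissible, so the 2-clauses and the membership facts hold. Facts $x=y$ hold by
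(i). Facts $\neg(x=y)$ hold because names in one block are equal in $\M$.

It remains to check the bounds. Every target $B$ of a block $A$ is adjacent to $A$, so
$MB$ is a target of $MA$ with the same link. Suppose that targets $B,B'$ of $A$ satisfy
$MB=MB'$. The pairs joining $A$ to $B$ and to $B'$ then yield arrows with the same number,
both leaving names in $A$. By (ii), $B=B'$. Thus the targets of $A$ map injectively to
those of $MA$, preserving links. Since $A$ and $MA$ also have the same type, $A$ satisfies
every bound.

\smallskip\noindent\emph{Few letters matter.}
Maintain $\Pi(S)$ during the run by merging two blocks at a time. There are fewer than $k$
merges. Each is justified by a fact or by at most two pairs already in $S$. Keep the labels
of these pairs, and make all other letters blank. At most $2k$ non-blank letters remain.

By induction on the iterations, the new word produces the same pairs and the same
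partitions. Indeed, blanking only removes requirements from (i) and (ii), so no new merge
occurs, while every old merge keeps its justification. Lines 4, 5, and 9 depend only on the
partition and on the unlabelled pairs. The new run therefore returns $\Pi$.\qed
\end{proof}

\subsection{Complexity issues}

\begin{lemma}\label{lem:cf}
Satisfiability of normal formulae without composition clauses and demands is decidable in
time $O^*(2^{O(tk)})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:few} the algorithm is correct. There are at most $2^{tk}$ assignments
$\tau$. There are $(d+1)^2$ non-blank labels, so the number of words is
\[
\sum_{j\leq2k}\binom{(d+1)k}{j}(d+1)^{2j}
\leq(d+1)^{6k}\sum_{j\geq0}\frac{k^j}{j!}\leq \mathrm e^k\,2^{6tk}.
\]
Two given types have at most $4^t$ links, so each run takes time $O^*(2^{O(t)})$.

To test realizability, first check the equality and inequality facts, and the facts and
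2-clauses on single blocks. It remains to choose an admissible link for each pair of blocks
without exceeding a bound. Keep a counter in $\{0,\dots,N_i\}$ for each block $A$ and each
$i$, which counts the $R_i$-successors of $A$. Initialize the counters from the loops in the
types, rejecting if one overflows. Then process the pairs of blocks in turn, maintaining the
set of counter vectors reachable without overflow. The partition is realizable iff the final
set is nonempty. There are at most $\prod_i(N_i+1)^k\leq2^{tk}$ vectors.\qed
\end{proof}

Combining Lemmas~\ref{lem:nf} and~\ref{lem:cf}, and testing each candidate, we obtain the
following.

\begin{theorem}\label{thm:cf}
For composition-free $\DL$-KBs, consistency is decidable in time $O^*(2^{O(tk)})$, and HOCQA
is solvable in time $O^*((t+k)^v2^{O(tk)})$. Both bounds are $O^*(2^{O(n^2)})$.
\end{theorem}

\subsection{Full existential and universal quantification}\label{sec:full}

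We now remove demands in a way that does not depend on the facts. Setting aside the elements
of rare kinds is a classical device for $\mathcal C^2$ \cite{gor}, and our stars are the
star-types of \cite{ph}. A data-independent translation of a related logic into Datalog with
negation appears in \cite{glos}.

\begin{lemma}\label{lem:elim}
Let $\Psi$ be a conjunction of 2-clauses, bounds, and demands over a fixed finite collection
of set variables. There is a finite family $\mathcal F$ of normal formulae, without
composition clauses and demands and with fresh names, such that for every conjunction $F$ of
facts over that collection, $\Psi\wedge F$ is satisfiable iff $\Psi'\wedge F$ is satisfiable
for some $\Psi'\in\mathcal F$.
\end{lemma}

\begin{proof}
Types, links, targets, and $d$ refer to $\Psi$ throughout. Let $\M\models\Psi$. The
\emph{star} of an element consists of its type and the multiset of links to its targets. The
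number of possible stars is finite and depends only on $\Psi$. The star of an element
determines whether it satisfies the bounds and demands.

Start with $K=\emptyset$. While some star occurs outside $K$ at least once and at most
$d|K|+2d+1$ times, add all its occurrences to $K$. Each star is added at most once, so $|K|$ is
bounded in terms of $\Psi$. Let $K^+$ consist of $K$ and the targets of its elements. We have:
\begin{itemize}
\item[(a)] every star occurring outside $K$ occurs outside $K^+$;
\item[(b)] any two types occurring outside $K$, equal or not, are joined by a silent link that
occurs in $\M$.
\end{itemize}
Claim (a) holds because $|K^+\setminus K|\leq d|K|$. For (b), take $2d+2$ elements of each of
the two types. They form at least $(2d+2)(2d+1)$ ordered pairs of distinct elements, of which
at most $2d(2d+2)$ are not silent.

The \emph{profile} of $u\notin K$ consists of its type, its link to each element of $K$, and
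the multiset of links to its targets outside $K$. Let $\Psi_\M$ state the following.
\begin{itemize}
\item The 2-clauses and bounds of $\Psi$ hold.
\item Fresh names denote distinct elements forming a copy of $\M$ restricted to $K^+$.
\item Each element outside $K$ is marked with exactly one profile occurring in $\M$. It has the
type and the links to $K$ of that profile. Its links to targets outside $K$ form a sub-multiset
of the multiset in the profile.
\end{itemize}
The second item is a conjunction of facts. For the third, use a singleton set variable for each
element of $K$ and a set variable for each profile. For each profile and active link, define by
2-clauses the relation of the pairs outside $K$ that have this link and whose first element has
this mark. Bound it by the multiplicity of the link in the profile. So $\Psi_\M$ is normal and
has no demands. Up to renaming, only finitely many formulae $\Psi_\M$ arise. They form
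$\mathcal F$.

If $\M\models\Psi\wedge F$, then $\M$ expands to a model of $\Psi_\M\wedge F$.

Conversely, take a model of some $\Psi_\M\wedge F$. The formula is universal, so we may
restrict the model to its finitely many named elements. Suppose that some $u\notin K$ lacks an
occurrence of a link $\lambda$ from the multiset of its profile. In $\M$, this link leads to an
element $u_0\notin K$. By (a), some $r\notin K^+$ has the same star as $u_0$. Add a new element
$u'$, marked with the profile of $r$ and having the same links to $K$ as $r$. Join $u$ to $u'$
by $\lambda$. Join $u'$ to every other element outside $K$ by a silent link from (b).

All new links occur in $\M$, so the 2-clauses still hold. No element of $K$ gains a target,
since $r\notin K^+$. The only possible target of $u'$ outside $K$ is $u$. If $u$ is a target,
then the reverse of $\lambda$ is active. It then belongs to the star of $u_0$, and hence to
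that of $r$. The corresponding target of $r$ has $r$ as its own target, because $\lambda$ is
active, and so it lies outside $K$. Thus the reverse of $\lambda$ is in the multiset of the
profile of $r$. At both $u$ and $u'$, the links to targets are part of a star of $\M$ with the
right type, so the bounds hold. All three items above are therefore preserved.

Repeat this step, always serving the oldest element that lacks a link, and take the union. Each
element outside $K$ ends up with the star of an element of $\M$. Each element of $K$ satisfies
the bounds and has all the targets it had in $\M$, since these lie in $K^+$. So the union
satisfies $\Psi\wedge F$.\qed
\end{proof}

ETH states that, for some $c>0$, 3-SAT on $N$ variables cannot be solved in time $O^*(2^{cN})$.
By \cite{ipz}, it excludes time $2^{o(N)}$ both for 3-SAT with $O(N)$ clauses and for
3-colouring graphs with $N$ vertices.

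\begin{theorem}\label{thm:full}
For every fixed $\DLE$-terminology and fixed query, consistency and HOCQA are solvable in time
$O^*(2^{O(k)})$. Under ETH, there is a fixed composition-free $\DL$-terminology for which
consistency is not decidable in time $O^*(2^{o(k)})$.
\end{theorem}

\begin{proof}
There are polynomially many candidates. By Lemma~\ref{lem:nf}, each test concerns a formula
$\Psi\wedge F$ with $\Psi$ fixed. The finite family of Lemma~\ref{lem:elim} can be built into
the algorithm. Each $\Psi'\wedge F$ has constant weight and $O(k)$ names, so
Lemma~\ref{lem:cf} applies.

For the lower bound, take $\top\sqsubseteq A_1\sqcup A_2\sqcup A_3$ and
$A_i\sqsubseteq\forall R.\neg A_i$ for $i=1,2,3$. If the ABox lists the edges of a graph as
$R$-assertions, consistency means 3-colourability.\qed
\end{proof}

Introducing a set variable for each subformula, as in Lemma~\ref{lem:nf}, turns any
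$\mathcal C^2$-sentence into 2-clauses, bounds, and demands. Hence satisfiability of a fixed
$\mathcal C^2$-sentence, together with ground literals over its signature on $k$ constants, is
also decidable in time $O^*(2^{O(k)})$. Models may be infinite, here and in
Theorem~\ref{thm:full}. Transitivity cannot be added to $\DLE$, since counting on roles with
transitive subroles then makes consistency undecidable \cite{hst}.

\section{Remarks on the optimality of the algorithms}\label{sec:lower}

The bound $2^{O(n^3)}$ comes from $n$ roles on $n^2$ pairs. We show that a KB of size $O(n)$ can
make essential use of all these atoms.

Write $[s]=\{0,\dots,s-1\}$. Let $\delta\in\{1,2\}$, and let $V=[s]\times[\kappa]^\delta$ be a
set of \emph{positions}. An \emph{array} is a map $V\to\{0,1\}$. An \emph{array system} imposes
on unknown arrays \emph{conditions} of three kinds, each required at all $u\in V$:
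\begin{itemize}
\item[(A)] $X(u)=\neg(Y(u)\wedge Z(u))$;
\item[(B)] $X(u)=Y(fu)$, where $f$ applies a given map to one coordinate and leaves the others
unchanged;
\item[(C)] $X(u)$ equals a given Boolean function of one coordinate of $u$.
\end{itemize}
It may also prescribe single \emph{entries} of these arrays. Conditions (A) and (C) suffice to
evaluate one Boolean circuit at all positions and to require its output to be~1.

\begin{lemma}\label{lem:array}
A system with $m$ conditions and $h$ prescribed entries translates into a $\DL$-KB that is
consistent iff the system is solvable. The KB has $O(\kappa)$ individuals, $O(m\kappa+h)$
assertions, and a terminology of size $O(ms)$, with all terms of bounded size. The value of
$\kappa$, the entries, and the maps and functions on $[\kappa]$ affect only the assertions. The KB
has no chains and no cardinality restrictions, and for $\delta=1$ it is composition-free.
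\end{lemma}

\begin{proof}
Let $\delta=2$. Take individuals $a_i,b_i,c_i$, for $i\in[\kappa]$, asserted to lie in pairwise
disjoint concepts $A,B,C$, respectively. Represent $X(\ell,i,j)$ by $(a_i,b_j):X_\ell$, with a role
name $X_\ell$ for each $\ell\in[s]$. Entries become assertions. The following axioms are written
for every $\ell$.

Condition (A) becomes $X_\ell\equiv(\neg(Y_\ell\sqcap Z_\ell))_{A|B}$. On the first coordinate, (B)
becomes $X_\ell\equiv Y_{f(\ell)}$, and (C) becomes $X_\ell\equiv A\times B$ or
$X_\ell\equiv\neg U$. On the second coordinate, (C) becomes $X_\ell\equiv G\times B$, for a fresh
concept $G$ with assertions $a_i:G$ or $a_i:\neg G$.

For (B) on the second coordinate, let $(S_1,S_2,S_3)$ be an ordering of $A,B,C$. Let
$\mathrm{Copy}_{S_1S_2S_3}(F,Y,Z)$ be the pair of axioms
\begin{gather*}
\mathsf{Tra}\bigl(F_{S_1|S_2}\sqcup Y_{S_2|S_3}\sqcup Z_{S_1|S_3}\bigr),\\
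\mathsf{Tra}\bigl(F_{S_1|S_2}\sqcup(\neg Y)_{S_2|S_3}\sqcup(\neg Z)_{S_1|S_3}\bigr).
\end{gather*}
Since the concepts are disjoint, these axioms say exactly the following: if $u_i\in S_i$ for
$i=1,2,3$ and $(u_1,u_2)\in F$, then $(u_1,u_3)\in Z$ iff $(u_2,u_3)\in Y$. Take fresh roles $F$ and
$Z_\ell$, assert $(c_i,a_{f(i)}):F$ and $(a_i,c_i):F$ for all $i$, and add
\[
\mathrm{Copy}_{CAB}(F,Y_\ell,Z_\ell),\qquad\mathrm{Copy}_{ACB}(F,Z_\ell,X_\ell).
\]
For the third coordinate, exchange $A,a_i$ with $B,b_i$ and use $X_\ell^-,Y_\ell^-$.

The arrays read off any model solve the system, whether or not the individuals are distinct.
Conversely, a solution gives a \emph{canonical model}. Its elements are the $3\kappa$ individuals.
The concepts and the roles $F$ contain just what is positively asserted. The roles
$X_\ell\subseteq A\times B$ hold the arrays, and the auxiliary roles hold their copies.

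For $\delta=1$, use only the individuals $a_i$, and let the $X_\ell$ be concept names. Condition (B)
on the second coordinate becomes $X_\ell\sqsubseteq\forall F.Y_\ell$ and
$\neg X_\ell\sqsubseteq\forall F.\neg Y_\ell$, with assertions $(a_i,a_{f(i)}):F$. All other conditions
become concept equivalences.\qed
\end{proof}

\subsection{The size of tableaux}

We encode Tseitin's parity contradictions on expanders, which Urquhart \cite{urq} showed to be hard
for resolution. We take a product of three expanders, because it has a short description as an array
system. The width argument is that of Ben-Sasson and Wigderson. We use two published results.
\begin{itemize}
\item For each perfect square $N$ there are four permutations of $[N]$ such that the 8-regular
multigraph with the edges $\{u,\pi u\}$, for these permutations $\pi$, has second adjacency eigenvalue
at most $5\sqrt2$. These are the Margulis--Gabber--Galil graphs \cite[Section~8]{hlw}.
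\item If a set of clauses on $H$ atoms, with at most $w_0$ literals each, has a resolution refutation of
size $L$, then it has one whose clauses have at most $w_0+O(\sqrt{H\log L})$ literals \cite{bw}.
\end{itemize}

\begin{theorem}\label{thm:size}
For all perfect squares $s,\kappa\geq4$ there is an inconsistent $\DL$-KB with $t=O(s)$, $k=O(\kappa)$,
and $n=O(s+\kappa)$, such that every closed \keg\ for $\Cl(\Phi_\KB)$, and every resolution refutation of
its instances, has size $2^{\Omega(s\kappa^2)}$. For $s=\kappa$ this is $2^{\Omega(n^3)}$. The KB uses
transitivity, but no chains and no cardinality restrictions.
\end{theorem}

\begin{proof}
Let the four permutations above act on each of the three coordinates of $V=[s]\times[\kappa]^2$. The
resulting twelve permutations $\pi$ define a multigraph on $V$. Its Laplacian eigenvalues are sums of
those of the three factors, so the second smallest is at least $\eta=8-5\sqrt2>0$. Hence the graph is
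connected, and at least $\eta|W||V\setminus W|/|V|$ edges leave any $W\subseteq V$.

Attach a Boolean variable $E_\pi(u)$ to the edge from $u$ to $\pi u$. For each $u\in V$ consider the
equation
\[
\sum_\pi\bigl(E_\pi(u)+E_\pi(\pi^{-1}u)\bigr)\equiv\chi(u)\pmod 2,
\]
where $\chi$ is 1 at $(0,0,0)$ and 0 elsewhere. The sum of all equations is $0\equiv1$. If the equation at
any one vertex is omitted, the others are solved by setting to 1 the edges of a path from $(0,0,0)$ to that
vertex.

A constant number of conditions compute from the arrays $E_\pi$, one new array at a time, an array that is 1
exactly where the equation holds. A last condition requires this array to be 1 everywhere. Let $\KB$ be the
KB given by Lemma~\ref{lem:array}. The instances of $\Cl(\Phi_\KB)$ have bounded length and involve
$H=O(|V|)$ atoms.

Any assignment $\xi$ to the edges determines arrays satisfying all conditions but the last. Take their
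canonical model, and interpret the set variable of each term by the value of that term. This gives a
valuation $\nu_\xi$ of the atoms with two properties.
\begin{itemize}
\item The value of each atom depends on at most $c$ edges, for an absolute constant $c$. This holds because
the number of conditions and the size of the terms are bounded, and no term contains a quantifier.
\item Each instance is true under every $\nu_\xi$, unless it comes from the last condition. In that case it is
true whenever $\xi$ satisfies one particular equation.
\end{itemize}

For a ground clause $\Gamma$, let $\mu(\Gamma)$ be the least size of a set $W\subseteq V$ such that $\nu_\xi$
satisfies $\Gamma$ whenever $\xi$ satisfies the equations at $W$. Instances have $\mu\leq1$, and the empty
clause has $\mu=|V|$. The value of a resolvent is at most the sum of the values of its premises. So the first
clause $\Gamma$ of a refutation with $\mu(\Gamma)>|V|/3$ has $\mu(\Gamma)\leq2|V|/3$.

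Let $W$ attain $\mu(\Gamma)$, and consider an edge from $u\in W$ to $V\setminus W$. By minimality, some $\xi$
satisfies the equations at $W\setminus\{u\}$ while $\nu_\xi$ falsifies $\Gamma$. This $\xi$ violates the
equation at $u$. Flipping the edge satisfies all equations at $W$, and therefore makes $\Gamma$ true. So some
atom of $\Gamma$ depends on this edge. At least $2\eta|V|/9$ edges leave $W$, so $\Gamma$ has at least
$2\eta|V|/(9c)$ literals. By \cite{bw}, the size $L$ of any refutation satisfies
$\log L=\Omega(|V|^2/H)=\Omega(|V|)$.

Finally, a closed tableau of size $L$ gives a resolution refutation of size $O(L)$. Working upwards from the
leaves, derive for each node a clause falsified by the literals on its branch. A PB-rule costs at most one
resolution between the clauses of the two children. An E$^\gamma$-rule costs at most one resolution with the
instance used.\qed
\end{proof}

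The literals $\neg(x=y)$, for distinct names, hold under every $\nu_\xi$ and may be added as initial clauses.
Thus the bound persists if one also allows the substitutions by which \cite{src} eliminates equalities from a
branch.

\subsection{Arbitrary algorithms}

Array systems can also verify computations. We use the familiar method of checking a guessed run by sorting it
(cf.\ \cite{gs}). Consider a nondeterministic multitape Turing machine. At a linear cost in time, we may assume
that it receives its input and an end marker in its first steps, one symbol per step, and ignores the input
channel afterwards. We also assume that its tapes are one-way infinite and initially blank, and that it idles
once it accepts.

\begin{lemma}\label{lem:tm}
Fix such a machine and $\delta$. Let $w$ be an input, and let $s,\kappa$ be powers of two with
$T=s\kappa^\delta>|w|$. There is an array system with $(\log T)^{O(1)}$ conditions and $O(|w|+1)$ prescribed
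entries that is solvable iff the machine accepts $w$ within $T$ steps. The system and its KB can be written in
time $(s+\kappa+|w|)(\log T)^{O(1)}$.
\end{lemma}

\begin{proof}
Identify positions with numbers of $b=\log_2T$ bits by concatenating their coordinates. A group of $O(b)$ arrays
stores a record at every position. Each of the following operations takes $b^{O(1)}$ conditions.
\begin{enumerate}
\item Write at each position its own number, by (C).
\item Apply a circuit of size $b^{O(1)}$ at each position, by (A) and (C).
\item Fetch the record at the position that differs in bit $j$, by (B).
\item Fetch the record at position $u+1\bmod T$. Let $g_j$ flip bit $j$ when all lower bits are 1. Then
$u+1\equiv g_0(g_1(\cdots g_{b-1}(u)))$, and fetching along each $g_j$ uses operations 1--3.
\item Sort the records. Batcher's bitonic network \cite{batcher} has $O(b^2)$ rounds. Each round compares the
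positions that differ in one fixed bit, in a direction determined by their numbers. So it too uses operations
1--3.
\end{enumerate}

The unknown record at $u$ contains the transition taken at step $u$ and the head positions before that step.
Prescribed entries fix the input symbols in records $0,\dots,|w|$. Using operations 1--4, require that all
transitions be legal, that the states and head positions start correctly and agree between consecutive steps, and
that the last state be accepting.

It remains to check the symbols read. For each tape, sort the tuples (cell, step, symbol read, symbol written)
lexicographically. If a tuple has a predecessor with the same cell, require it to read what that predecessor
wrote. Otherwise require it to read a blank. These requirements hold exactly when the records describe an
accepting run. All maps and functions used are bit flips, bit projections, or constants, which gives the time
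bound.\qed
\end{proof}

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1$.
\begin{itemize}
\item[(a)] Every language in $\NTIME(n^3)$ reduces in time $n(\log n)^{O(1)}$ to consistency of $\DL$-KBs. Hence
consistency is not in $\NTIME(n^{3-\varepsilon})$, and deciding it in time $O^*(2^{O(n^{3-\varepsilon})})$ would
imply $\NTIME(n^3)\subseteq\mathrm{DTIME}(2^{O(n^{3-\varepsilon/2})})$.
\item[(b)] The same holds for composition-free KBs, with $2$ in place of $3$.
\item[(c)] There is a fixed $\DL$-terminology for which, under ETH, consistency is not decidable in time
$O^*(2^{O(k^{2-\varepsilon})})$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a) and (b), apply Lemma~\ref{lem:tm} with $\delta=2$ and $\delta=1$, respectively, and with
$s=\kappa=\Theta(|w|)$. The consequences follow by composing the reduction with the assumed algorithm. For the
nondeterministic ones we use the hierarchy theorem \cite{sfm}, which gives
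$\NTIME(n^\alpha)\subsetneq\NTIME(n^j)$ for integers $j$ and $1\leq\alpha<j$.

For (c), take a 3-CNF formula with $N$ variables and $O(N)$ clauses. Satisfiability is in nondeterministic
quasilinear time on multitape machines \cite{schnorr}. So Lemma~\ref{lem:tm}, with $\delta=2$ and $s=1$, gives a
system with $\kappa=\sqrt N(\log N)^{O(1)}$ and $m=(\log N)^{O(1)}$ conditions. Its at most $3m$ arrays are
$\kappa\times\kappa$ matrices. We reduce the number of conditions to a constant.

Store these matrices as the diagonal blocks of one unknown matrix $W$ of side $3m\kappa$. Conditions (C) and
prescribed entries become prescribed entries of $W$. Obtain $W_1,W_2,W_3$ from $W$ by one row map and one column
map each. Choose the maps so that the $j$-th diagonal blocks of $W_1,W_2,W_3$ hold $X,Y,Z$ if the $j$-th condition
is of kind (A). If it is of kind (B), let those of $W_1,W_2$ hold $X$ and $Y\circ f$. Prescribe all entries of two
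further matrices $G_A$ and $G_B$, so that they mark the blocks of these two kinds. Now require at every position
\[
G_A\to\bigl(W_1\leftrightarrow\neg(W_2\wedge W_3)\bigr),\qquad G_B\to(W_1\leftrightarrow W_2).
\]

The new system is solvable iff the old one is. Only its side, its row and column maps, and its entries depend on
the formula. By Lemma~\ref{lem:array}, its KB has a fixed terminology, polynomial size, and
$k=\sqrt N(\log N)^{O(1)}$. An algorithm running in time $O^*(2^{O(k^{2-\varepsilon})})$ would therefore decide the
formula in time $2^{o(N)}$, contradicting ETH.\qed
\end{proof}

\section{Conclusions and future work}

Under either convention on data types, the double-exponential bound of \cite{src} for $\DL$ can be replaced by
$2^{O(n^3)}$, and this is the worst-case size of a smallest closed \keg\ up to the constant in the exponent. For a
fixed terminology, the cost depends on role composition. Without it, the exponent is linear in the number of
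individuals, even with full quantification on abstract roles. With it, the exponent is at most quadratic, and under
ETH the degree 2 cannot be lowered in general.

The lower bounds on deterministic time for arbitrary algorithms are conditional, as they must be while P versus NP
is open. We have not optimized the dependence on the terminology in Theorem~\ref{thm:full}, and we have not
implemented the procedures. It remains to be seen whether Theorem~\ref{thm:full} holds over finite models, and how
the bounds change for interpreted data types with infinitely many facets.

\end{document}
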